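# Exceptional Families and a Minty–Browder Theorem for Nonlinear $P_*$-Mappings on Decomposable Sets in $L^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a nonempty closed convex decomposable subset of $L^2(\mu;E)$, such as the positive cone or an order interval, and let $f$ be a continuous $P_*$-mapping on $K$. Assume that $\mu$ is purely atomic or that $f$ is locally Lipschitz (two weaker local conditions also suffice). We prove that the variational inequality defined by $K$ and $f$ is solvable if and only if it has no exceptional family. No compactness, weak continuity or monotonicity is required, and the $P_*$ constant may be arbitrarily large. Weak limits of approximate solutions need not be solutions in this class, so Minty's argument is replaced by a construction of shrinking convex sets. Under the same assumptions we obtain a feasibility criterion for complementarity problems, a surjectivity theorem and a fixed point theorem. Examples show that the result fails if one linear equation is added to the constraints, or if the $P_*$ constant may depend on the pair of points.

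**Key words:** Complementarity problem, Decomposable set, Exceptional family of elements, Minty–Browder theorem, $P_*$-mapping

## 1. Introduction

Let $(\Omega,\Sigma,\mu)$ be a $\sigma$-finite measure space, $E$ a separable real Hilbert space, and $H=L^2(\mu;E)$. We write $x\cdot y$ and $|x|$ for the pointwise inner product and norm, so that $\langle x,y\rangle=\int x\cdot y$. A set $K\subset H$ is *decomposable* if $1_Bx+1_{\Omega\setminus B}y\in K$ whenever $x,y\in K$ and $B\in\Sigma$. We call a nonempty closed convex decomposable set *admissible*. Examples are $H$ and, for $E=R$, the cone $L^2_+$ and all order intervals. If $\Omega$ is a single point, every nonempty closed convex set is admissible.

Given $f:K\to H$, the problem $VI(K,f)$ asks for $x^*\in K$ with

$$\langle x-x^*,f(x^*)\rangle\ge0\quad\text{for all }x\in K.$$

For $K=L^2_+$ it is the complementarity problem $NCP(f)$: $x\ge0$, $f(x)\ge0$, $\langle x,f(x)\rangle=0$.

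We say that $f$ is a *$P_*$-mapping* with constant $\gamma\ge0$ if, for all $x,y\in K$,

$$(1+\gamma)\int[(x-y)\cdot(f(x)-f(y))]^+\ \ge\ \int[(x-y)\cdot(f(x)-f(y))]^-. \tag{1}$$

For $\Omega=\{1,\dots,n\}$ and $E=R$ this is the definition of Zhao and Han [23], which extends the $P_*$-matrices of [14]. Vector values correspond to the Cartesian version of [15]. Condition (1) says that each pair $x,y$ satisfies the monotonicity inequality for some weight with values in $[1,1+\gamma]$. In contrast with Rosen's condition [19], the weight depends on the pair.

Exceptional families were introduced by Smith [21] and Isac et al. [10], and were carried over to variational inequalities in [23]. In $R^n$, a continuous problem without an exceptional family is solvable. Zhao and Han used this to solve strictly feasible $P_*$ complementarity problems. The boundedness of regularized trajectories of solvable $P_*$ problems in $R^n$ was studied later in [24].

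In infinite dimensions the alternative is false for general Lipschitz mappings. It has been established for completely continuous fields [12], for $k$-set fields [11], and through the degree for operators of class $S_+$ [5]. These results rest on some form of compactness. Without compactness, the main tool is the theory of Minty [17], Browder [3], and Hartman and Stampacchia [9], together with its extensions to generalized monotone mappings [2]. There the solution is obtained as a weak limit. That step fails for $P_*$-mappings with any $\gamma>0$, as Example 3.2 shows.

The purpose of this paper is to show that the existence theory nevertheless holds for every $\gamma$. Let $K$ be admissible and $f$ a continuous $P_*$-mapping. Suppose that $\mu$ is purely atomic, or that $f$ satisfies one of two local conditions, each weaker than local Lipschitz continuity. We prove that $VI(K,f)$ has either a solution or an exceptional family, and never both. The cases of a one-point space $\Omega$ and of $H=R^n$ are covered by the classical theories above. We know of no earlier theorem that covers, for instance, Lipschitz $P_*$-mappings on an order interval of $L^2[0,1]$.

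The main step is Theorem 2.2. We attach to a sequence of approximate solutions a convex set that satisfies a set version of Minty's inequality. We then show that a copy of this set, contracted by the factor $\gamma/(1+\gamma)$, has the same property. Repeated shrinking is a familiar idea from Kirk [13] and Goebel and Kirk [8]. In the latter setting it requires a small Lipschitz constant, whereas here decomposability removes any restriction on $\gamma$.

Section 2 gives the definitions and proves the main theorem. Section 3 contains applications and counterexamples. Section 4 states what remains open.

## 2. Definitions and main theorem

Put $\Gamma=1+\gamma$. A *weight* is a measurable function $w:\Omega\to[1,\Gamma]$. For $v\in L^1(\mu)$ let

$$Q(v)=\int(\Gamma v^+-v^-)=\max\Big\{\int wv:\ w\text{ is a weight}\Big\}.$$

Thus (1) reads $Q((x-y)\cdot(f(x)-f(y)))\ge0$. The functional $Q$ is continuous, sublinear and increasing. Moreover,

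$$Q(v)\le\Gamma\|v\|_{L^1},\qquad Q(v-u)\le Q(v)-\int u\quad\text{if }u\ge0. \tag{2}$$

For a closed convex set $C$, let $P_C$ be the projection onto $C$ and $N_C(x)$ the normal cone at $x\in C$. Let $\chi$ be Kuratowski's measure of noncompactness. Inequalities between functions are meant almost everywhere. We use three classical results.

LEMMA 2.1 [6]. *Let $U$ be a nonempty bounded closed convex subset of $H$. A continuous map $\Phi:U\to U$ has a fixed point if, for some $k<1$, $\chi(\Phi(B))\le k\chi(B)$ for all $B\subset U$.*

LEMMA 2.2 [7]. *Let $Z\subset H$ be nonempty and closed, and let $\varphi:Z\to[0,\infty)$ be continuous. There is $z_0\in Z$ with $\varphi(z_1)\ge\varphi(z_0)-\frac12\|z_1-z_0\|$ for all $z_1\in Z$.*

LEMMA 2.3 [3, 9]. *If $C\subset E$ is nonempty, closed and convex, and $g:C\to E$ is continuous and monotone, then $VI(C,I+g)$ has a solution.*

DEFINITION 2.1. Let $\hat x\in K$. A sequence $\{x^r\}\subset K$ is an *exceptional family* for $VI(K,f)$ with respect to $\hat x$ if $\|x^r\|\to\infty$ and there are numbers $\varepsilon_r>0$ such that

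$$-f(x^r)-\varepsilon_r(x^r-\hat x)\in N_K(x^r). \tag{3}$$

For $K=R^n_+$ and $\hat x=0$ this is the notion of [10, 23]. For general $K$, the definition in [23] takes the normal vector at a dilated point, while we take it at $x^r$.

DEFINITION 2.2. A continuous $P_*$-mapping $f:K\to H$ is *regular* if at least one of the following conditions holds.

- **(R1)** Each point of $K$ has a neighbourhood $U$ in $K$ and a constant $L$ such that $\chi(f(B))\le L\chi(B)$ for all $B\subset U$.
- **(R2)** $f$ is locally Hölder continuous with exponent $1-1/(7\Gamma)$.
- **(R3)** $\mu$ is purely atomic.

There is no restriction on the size of $L$. Thus (R1) holds for locally Lipschitz mappings and their completely continuous perturbations. Condition (R3) covers every continuous $P_*$-mapping in $R^n$ or $\ell^2$.

THEOREM 2.1. *Let $K$ be admissible and let $f:K\to H$ be a regular $P_*$-mapping. The following statements are equivalent.*

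*(a) $VI(K,f)$ has a solution.*

*(b) There is no exceptional family with respect to any point of $K$.*

*(c) For some $\hat x\in K$ there is no exceptional family with respect to $\hat x$.*

*(d) For some $\hat x\in K$ the set $\{x\in K: Q((\hat x-x)\cdot f(\hat x))>0\}$ is bounded or empty.*

*(e) There are a bounded sequence $\{x_k\}\subset K$ and vectors $n_k\in N_K(x_k)$ with $\|f(x_k)+n_k\|\to0$.*

The proof occupies the rest of the section. Decomposability is used through the following fact.

LEMMA 2.4. *Let $C$ be admissible. If $n\in N_C(x)$ and $u\in C$, then $n\cdot(u-x)\le0$. The map $e=I-P_C$ satisfies*

$$(x-x')\cdot(e(x)-e(x'))\ge|e(x)-e(x')|^2\qquad(x,x'\in H). \tag{4}$$

*Proof.* Let $B=\{n\cdot(u-x)>0\}$. Testing $n$ against $1_Bu+1_{\Omega\setminus B}x\in C$ shows that $\mu(B)=0$. Since $e(x)\in N_C(P_Cx)$, we get $(P_Cx-P_Cx')\cdot(e(x)-e(x'))\ge0$, which is (4). ∎

DEFINITION 2.3. A set $A\subset H\times H$ is a *$P_*$-relation* if $Q((x-x')\cdot(y-y'))\ge0$ for all $(x,y),(x',y')\in A$. It is *complete* if $\{x+y:(x,y)\in A\}=H$.

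By Lemma 2.4, a $P_*$-mapping on an admissible set defines a $P_*$-relation

$$A_f=\{(x,f(x)+n):x\in K,\ n\in N_K(x)\}.$$

A point $x$ solves $VI(K,f)$ exactly when $(x,0)\in A_f$.

LEMMA 2.5. *Let $A$ be a $P_*$-relation. Let $\beta:H\to H$ be Lipschitz, and suppose that $(x-x')\cdot(\beta(x)-\beta(x'))\ge c|x-x'|^2$ for all $x,x'$, where $c>0$. Then*

$$c\|x-x'\|\le\Gamma\|\beta(x)+y-\beta(x')-y'\| \tag{5}$$

*for all $(x,y),(x',y')\in A$. If $A$ is complete, then for every $z\in H$ there is a unique $(x,y)\in A$ with $\beta(x)+y=z$.*

*Proof.* Put $d=\beta(x)+y-\beta(x')-y'$. By (2),

$$0\le Q((x-x')\cdot(y-y'))\le\Gamma\|x-x'\|\,\|d\|-c\|x-x'\|^2.$$

This gives (5) and uniqueness.

For existence we use the method of continuity. The maps $\beta_t=(1-t)I+t\beta$, $0\le t\le1$, satisfy the hypothesis with $c'=\min\{c,1\}$. Suppose that $\beta_t(x)+y=z$ is solvable in $A$ for every $z$. Its solution $x=J(z)$ is $\Gamma/c'$-Lipschitz in $z$. Hence

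$$x\mapsto J\big(z-(t'-t)(\beta(x)-x)\big)$$

is a contraction if $\Gamma|t'-t|(1+\operatorname{Lip}\beta)<c'$, and its fixed point solves the equation for $\beta_{t'}$. Finitely many such steps lead from $t=0$ to $t=1$. ∎

The next lemma describes what survives of Minty's inequality after a weak limit.

LEMMA 2.6. *Let $A$ be a $P_*$-relation, and let $(x_k,y_k)\in A$ with $x_k\rightharpoonup\bar x$ and $\|y_k\|\to0$. For every $(p,v)\in A$ there is $m\in H$ with $Q((p-m)\cdot v)\ge0$ and the following properties.*

*(i) If $|x_k-\bar x|\rightharpoonup s$ in $L^2(\mu)$, then $|m-\bar x|\le\gamma s$.*

*(ii) If $C$ is admissible and $\operatorname{dist}(x_k,C)\to0$, then $m\in\frac1\Gamma\bar x+\frac\gamma\Gamma C$.*

*Proof.* Choose weights $w_k$ with

$$\int w_k\,(p-x_k)\cdot(v-y_k)\ge0.$$

Pass to a subnet along which $w_k$ converges weak* in $L^\infty(\mu)$ to a weight $w$. Pass to a further subnet along which $(w_k/w)x_k$ converges weakly to some $m\in H$. The terms containing $y_k$ tend to zero, so

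$$Q((p-m)\cdot v)\ge\int w\,(p-m)\cdot v\ge0.$$

If $\gamma=0$, then $m=\bar x$ and we are done. Assume that $\gamma>0$.

For (i), note that $m-\bar x$ is the weak limit of $(w_k-1)(x_k-\bar x)/w$. The pointwise norm of this function is at most $\gamma|x_k-\bar x|$. The set $\{(z,r)\in H\times L^2(\mu):|z|\le\gamma r\}$ is closed and convex, hence weakly closed. This proves (i).

For (ii), put

$$b_k=\frac1\gamma\Big(\frac{\Gamma w_k}{w}-1\Big),\qquad u=\frac{\Gamma m-\bar x}{\gamma}.$$

Since $w_k\ge1$ and $w\le\Gamma$, the functions $b_k$ are nonnegative. They are uniformly bounded and converge weak* to $1$, and $b_kx_k\rightharpoonup u$. It follows that $b_kP_Cx_k\rightharpoonup u$. Lemma 2.4 gives

$$(u-P_Cu)\cdot(P_Cx_k-P_Cu)\le0.$$

Multiply by $b_k$, integrate and pass to the limit. The result is $\|u-P_Cu\|^2\le0$. Hence $u\in C$, which proves (ii). ∎

THEOREM 2.2. *Let $A$ be a complete $P_*$-relation. Let $(x_k,y_k)\in A$ with $\|y_k\|\to0$, $x_k\rightharpoonup\bar x$ in $H$, and $|x_k-\bar x|\rightharpoonup s$ in $L^2(\mu)$. Then there is $x^*$ such that*

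$$(x^*,0)\in A\qquad\text{and}\qquad|x^*-\bar x|\le\gamma s.$$

For $\gamma=0$ this is the usual demiclosedness of a maximal monotone operator.

*Proof.* Call a bounded admissible set $C$ a *trap* if for every $(p,v)\in A$ there is $m\in C$ with $Q((p-m)\cdot v)\ge0$. By Lemma 2.6(i),

$$C_0=\{m\in H:|m-\bar x|\le\gamma s\}$$

is a trap. We claim that every trap $C$ contains a trap of diameter $(\gamma/\Gamma)\operatorname{diam}C$.

Let $e=I-P_C$ and $0<\varepsilon\le1$. By (4), Lemma 2.5 applies to $\beta=\varepsilon e+\varepsilon^2I$. Thus there is $(p_\varepsilon,v_\varepsilon)\in A$ with

$$v_\varepsilon=-\varepsilon e(p_\varepsilon)-\varepsilon^2p_\varepsilon.$$

Choose $m\in C$ with $Q((p_\varepsilon-m)\cdot v_\varepsilon)\ge0$. Since $e(m)=0$, (4) gives $(p_\varepsilon-m)\cdot e(p_\varepsilon)\ge|e(p_\varepsilon)|^2$. Also $(p_\varepsilon-m)\cdot p_\varepsilon\ge-|m|^2/4$. Therefore (2) yields

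$$\operatorname{dist}(p_\varepsilon,C)^2=\|e(p_\varepsilon)\|^2\le\frac{\varepsilon\Gamma}4\sup_{m\in C}\|m\|^2.$$

In particular, $p_\varepsilon$ stays bounded and $\|v_\varepsilon\|\to0$ as $\varepsilon\to0$.

Along a sequence $\varepsilon\to0$, the points $p_\varepsilon$ converge weakly to some $\bar p\in C$. Lemma 2.6(ii), applied to this sequence, shows that

$$C'=\frac1\Gamma\bar p+\frac\gamma\Gamma C$$

has the defining property of a trap. This set is admissible and contained in $C$, so the claim follows.

We obtain traps $C_0\supset C_1\supset\cdots$ whose diameters tend to zero. Their intersection is a single point $x^*\in C_0$. By continuity of $Q$,

$$Q((p-x^*)\cdot v)\ge0\quad\text{for all }(p,v)\in A.$$

By completeness we may choose $(p,v)\in A$ with $p+v=x^*$. Then $0\le Q(-|v|^2)=-\|v\|^2$. Hence $v=0$ and $p=x^*$. ∎

It remains to verify completeness. This is the only place where regularity is used.

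THEOREM 2.3. *If $K$ is admissible and $f:K\to H$ is a regular $P_*$-mapping, then $A_f$ is complete.*

*Proof.* We distinguish two cases.

*Case 1. (R1) or (R2) holds.* The relation $A_f$ is closed because $f$ is continuous. By (5) with $\beta=I$, the nonempty set $Z=\{x+y:(x,y)\in A_f\}$ is closed.

Fix $(x_0,y_0)\in A_f$. Let $S(\lambda,\delta,\eta)$ denote the following statement: whenever $\|z-x_0\|\le\delta$, there is $(x,y)\in A_f$ with

$$\|x+\lambda(y-y_0)-z\|\le\eta.$$

We first find $\delta_0,L>0$ such that

$$S\big(\lambda,\delta_0,2(\lambda L)^{7\Gamma}\big)\quad\text{holds for all small }\lambda>0. \tag{6}$$

Choose $\delta_0$ so that on $U=\{x\in K:\|x-x_0\|\le2\delta_0\}$ we have $\|f(x)-f(x_0)\|\le1$, and (R1) or (R2) holds with a constant $L>0$. Let $\lambda\le\delta_0$ and $\|z-x_0\|\le\delta_0$. Define

$$\Phi(u)=P_K(z+\lambda y_0-\lambda f(u)).$$

Since $x_0=P_K(x_0+\lambda y_0-\lambda f(x_0))$, the map $\Phi$ sends $U$ into itself. For $u\in U$ put

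$$x=\Phi(u),\qquad y=f(x)+\lambda^{-1}(z+\lambda y_0-\lambda f(u)-x).$$

Then $(x,y)\in A_f$ and

$$x+\lambda(y-y_0)-z=\lambda\big(f(\Phi(u))-f(u)\big). \tag{7}$$

Under (R1), Lemma 2.1 gives a fixed point of $\Phi$ when $\lambda L<1$, and (7) vanishes there.

Under (R2), let $\alpha=1-1/(7\Gamma)$. The distances $d_j$ between successive iterates of $\Phi$ are bounded and satisfy $d_{j+1}\le\lambda Ld_j^\alpha$. Hence $\limsup d_j\le(\lambda L)^{7\Gamma}$. At the $j$-th iterate, the norm of (7) is at most $\lambda Ld_j^\alpha$, whose upper limit is also at most $(\lambda L)^{7\Gamma}$. This proves (6).

Next put $\tau=1-1/(2\Gamma)\ge1/2$. We show that, for $0<\eta\le\delta/2$,

$$S(\lambda,\delta,\eta)\quad\Longrightarrow\quad S(\lambda/\tau,\delta/4,8\eta). \tag{8}$$

For each $u$ with $\|u-x_0\|\le\delta$, select a pair supplied by $S(\lambda,\delta,\eta)$, and call its first component $Ju$. By (5) with $\beta=I/\lambda$,

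$$\|Ju-Ju'\|\le\Gamma(\|u-u'\|+2\eta),\qquad\|Ju-x_0\|\le\Gamma(\delta+\eta).$$

Let $\|z-x_0\|\le\delta/4$. The map $\Psi(u)=\tau z+(1-\tau)Ju$ sends the ball $\|u-x_0\|\le\delta$ into itself, and

$$\|\Psi(u)-\Psi(u')\|\le\tfrac12\|u-u'\|+\eta.$$

Iteration gives a point $u$ with $\|u-\Psi(u)\|\le3\eta$. The pair $(x,y)$ selected at this point satisfies

$$\|x+\lambda(y-y_0)-\tau z-(1-\tau)x\|\le4\eta.$$

Division by $\tau$ proves (8).

Start from (6) with $\lambda=\tau^k$ and apply (8) $k$ times. We arrive at $S(1,\delta_k,\eta_k)$, where $\delta_k=4^{-k}\delta_0$ and

$$\frac{\eta_k}{\delta_k}=\frac{2L^{7\Gamma}}{\delta_0}\big(32\,\tau^{7\Gamma}\big)^k\to0,$$

because $\tau^{7\Gamma}\le\exp(-7/2)<1/32$. The ratio $\eta/\delta$ increases at each step, so for large $k$ the condition $\eta\le\delta/2$ holds throughout.

The pair $(x_0,y_0)$ was arbitrary. Thus, for every $z_0\in Z$ and every unit vector $d$, there are arbitrarily small $t>0$ and points $z_1\in Z$ with

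$$\|z_1-z_0-td\|\le t/10.$$

Suppose that $z\notin Z$. Take $z_0$ from Lemma 2.2 with $\varphi=\|\cdot-z\|$, and let $d=(z-z_0)/\|z-z_0\|$. For small $t$ as above,

$$\varphi(z_1)\le\varphi(z_0)-0.9\,t,\qquad\|z_1-z_0\|\le1.1\,t.$$

This contradicts the choice of $z_0$. Hence $Z=H$.

*Case 2. (R3) holds.* After translating $K$ and adding a constant to $f$, we may assume that $0\in K$, and it suffices to solve $VI(K,I+f)$. Write $x_i$ for the value of $x$ on the $i$-th atom. Since $K$ is admissible, $K=\{x\in H:x_i\in K_i\text{ for all }i\}$ for closed convex sets $K_i\subset E$ containing $0$.

Suppose first that there are $N<\infty$ atoms. We use induction on $N$, the case $N=1$ being Lemma 2.3. For $t\in K_N$, the first $N-1$ components of $f(\cdot,t)$ form a continuous $P_*$-mapping $f^t$. Let $\xi(t)$ be the unique solution of the problem for $I+f^t$. By (5),

$$\|\xi(t)-\xi(t_0)\|\le\Gamma\|f^t(\xi(t_0))-f^{t_0}(\xi(t_0))\|,$$

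so $\xi$ is continuous.

For two points $(\xi(t),t)$ and $(\xi(t'),t')$, the product in (1) is nonpositive on the first $N-1$ atoms by Lemma 2.4. It is therefore nonnegative on the last atom. Thus $g(t)=f_N(\xi(t),t)$ is continuous and monotone. Lemma 2.3 gives a solution $t$ of $VI(K_N,I+g)$, and $(\xi(t),t)$ solves $VI(K,I+f)$.

Now suppose that there are infinitely many atoms. Let $x^N$ solve the problem on the first $N$ atoms, with the other components fixed at $0$. If $u\in K$ vanishes beyond the $N$-th atom, then $(x^N-u)\cdot(x^N+f(x^N))\le0$. Hence (1) gives

$$Q\big((u-x^N)\cdot(x^N+f(u))\big)\ge0. \tag{9}$$

Taking $u=0$ yields $\|x^N\|\le\Gamma\|f(0)\|$, so a subsequence converges weakly to some $x\in K$.

The function inside $Q$ in (9) is at most $|u+f(u)|^2/4$. On each atom it is concave and continuous in $x^N_i$, hence weakly upper semicontinuous. Fatou's lemma gives

$$Q\big((u-x)\cdot(x+f(u))\big)\ge0$$

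for all finitely supported $u\in K$. By continuity, this holds for all $u\in K$.

Let $v=P_K(-f(x))$ and take $u=x+t(v-x)$. Dividing by $t$ and letting $t\downarrow0$, we obtain $Q((v-x)\cdot(x+f(x)))\ge0$. On the other hand, Lemma 2.4 gives $(v-x)\cdot(x+f(x))\le-|v-x|^2$. Hence $v=x$, and $x$ solves $VI(K,I+f)$. ∎

*Proof of Theorem 2.1.* The relation $A_f$ is complete by Theorem 2.3.

(a) ⇒ (b). Let $x^*$ be a solution and let $x^r$ satisfy (3). Then (5), with $\beta=\varepsilon_rI$, gives $\|x^r-x^*\|\le\Gamma\|\hat x-x^*\|$. So $\{x^r\}$ is bounded.

(b) ⇒ (c) is trivial.

(c) ⇒ (e). By Lemma 2.5 there are points $x_k$ with $(x_k,-(x_k-\hat x)/k)\in A_f$. They are bounded, since otherwise a subsequence would be an exceptional family. This gives (e).

(e) ⇒ (a). Pass to a subsequence along which $x_k$ converges weakly to some $\bar x$ and $|x_k-\bar x|$ converges weakly in $L^2(\mu)$. Then apply Theorem 2.2.

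(a) ⇒ (d). If $\hat x$ is a solution, the set in (d) is empty by Lemma 2.4.

(d) ⇒ (c). By Lemma 2.4, (3) implies $(x^r-\hat x)\cdot f(x^r)\le-\varepsilon_r|x^r-\hat x|^2$. Together with (1) and (2), this gives

$$Q((\hat x-x^r)\cdot f(\hat x))\ge\varepsilon_r\|x^r-\hat x\|^2.$$

An exceptional family would therefore eventually lie in the set in (d), which is impossible. ∎

## 3. Applications

In Corollary 3.1 and Theorems 3.1 and 3.2, $K$ is admissible and $f:K\to H$ is a regular $P_*$-mapping. These assumptions are unaffected by adding a constant to $f$.

COROLLARY 3.1. *If $\{x\in K:\langle x-\hat x,f(x)\rangle<0\}$ is bounded or empty for some $\hat x\in K$, then $VI(K,f)$ has a solution. In particular, a solution exists whenever $K$ is bounded.*

*Proof.* Condition (3) implies $\langle x^r-\hat x,f(x^r)\rangle\le-\varepsilon_r\|x^r-\hat x\|^2$. Hence there is no exceptional family with respect to $\hat x$. ∎

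The corollary covers the $p$-order coercivity condition of [23].

We turn to feasibility. Recall that $NCP(f)$ is *feasible* if $f(u)\ge0$ for some $u\ge0$. In infinite dimensions $L^2_+$ has empty interior, so strict feasibility has to be reformulated. In $R^n$, the hypothesis below says exactly that $f(u)>0$ for some $u\ge0$, and the first assertion reduces to Theorem 3.5 of [23].

THEOREM 3.1. *Let $E=R$ and $K=L^2_+$. Suppose that for every $q\in L^2_+$ there are $t>0$ and $u\in L^2_+$ with $f(u)\ge tq$. Then $NCP(f)$ has a solution.*

*Even without this supposition, the sets*

$$\{z:NCP(f-z)\text{ is feasible}\}\quad\text{and}\quad\{z:NCP(f-z)\text{ is solvable}\}$$

*have the same interior in $L^2(\mu)$.*

*Proof.* Let $\{x^r\}$ be an exceptional family with respect to $0$. Apply (5) with $\beta=\varepsilon_rI$ to the pairs $(x^r,-\varepsilon_rx^r)$ and $(0,f(0))$. This gives

$$\varepsilon_r\|x^r\|\le\Gamma\|f(0)\|, \tag{10}$$

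so $\varepsilon_r\to0$.

Given $q\ge0$, choose $t$ and $u$ as in the hypothesis. By Lemma 2.4,

$$(x^r-u)(f(x^r)-f(u))\le-\varepsilon_rx^r(x^r-u)+uf(u)-x^rf(u)\le\tfrac14\varepsilon_ru^2+uf(u)-tx^rq.$$

By (1) and (2),

$$0\le t\langle x^r,q\rangle\le\Gamma\big(\tfrac14\varepsilon_r\|u\|^2+\langle u,f(u)\rangle\big).$$

Thus $\langle x^r,q\rangle$ is bounded for every $q\ge0$, and hence for every $q\in H$. The uniform boundedness principle contradicts $\|x^r\|\to\infty$. Theorem 2.1 now gives a solution.

If $z$ is interior to the first of the two sets, then $f-z$ satisfies the supposition, so $z$ belongs to the second. Since the second set is contained in the first, their interiors coincide. ∎

The next result extends the Minty–Browder surjectivity theorem.

THEOREM 3.2. *If $K=H$ and $\|f(x)\|\to\infty$ as $\|x\|\to\infty$, then $f(H)=H$.*

*Proof.* Let $z\in H$, and suppose that $\{x^r\}$ is an exceptional family for $f-z$ with respect to $0$. As in (10),

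$$\|f(x^r)-z\|=\varepsilon_r\|x^r\|\le\Gamma\|f(0)-z\|.$$

This contradicts the hypothesis. Hence $VI(H,f-z)$ is solvable, that is, $z\in f(H)$. ∎

We also obtain an extension of Browder's fixed point theorem [4].

THEOREM 3.3. *Let $K$ be bounded and admissible, let $T:K\to K$, and let $1\le\Gamma<\infty$. Suppose that for each pair $x,y\in K$ there is a measurable $w:\Omega\to[1,\Gamma]$ with*

$$\int w|Tx-Ty|^2\le\int w|x-y|^2.$$

*Then $T$ has a fixed point.*

*Proof.* The map $T$ is $\sqrt\Gamma$-Lipschitz. The Cauchy–Schwarz inequality for the weight $w$ shows that $I-T$ satisfies (1). By Corollary 3.1, $VI(K,I-T)$ has a solution $x$. Then $x=P_K(Tx)=Tx$. ∎

Two recent results provide a comparison. The fixed point theorem for reflexive spaces announced in [18] concerns maps that are nonexpansive in one fixed norm. For maps with uniformly Lipschitz iterates in Hilbert space, the exact threshold for the constant is $\pi/2$ [16, 22]. In Theorem 3.3 the norm varies with the pair and $\Gamma$ is arbitrary, but $K$ must be decomposable.

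The following example shows how pair-dependent weights arise in a concrete problem.

EXAMPLE 3.1. Let $\sigma$ be an invertible measure-preserving transformation of a probability space, and put $Dx=x-x\circ\sigma$. Let $q\in L^2$, and let $g:R\to R$ be $\frac13$-Lipschitz. Consider

$$f(x)=Dx+g((Dx)\circ\sigma)+q.$$

Along the orbits of $\sigma$, this is a nonlinear three-point upwind difference operator with stationary random data. We show that $f$ is a $P_*$-mapping with $\gamma=2$.

Let $u=x-x'$ and $v=Du$. Then $f(x)-f(x')=v+b\,(v\circ\sigma)$ for a measurable $b$ with $|b|\le\frac13$. A Neumann series in $L^\infty$ gives a function $\rho$ with

$$\rho+(\rho b)\circ\sigma^{-1}=1,\qquad\tfrac12\le\rho\le\tfrac32.$$

Using $u=u\circ\sigma+v$ and $\int uv=\frac12\|v\|^2$, we get

$$\int\rho u\,(f(x)-f(x'))=\int uv+\int\rho b\,v\,(v\circ\sigma)\ge\tfrac12\|v\|^2-\tfrac12\|v\|^2=0.$$

Thus $2\rho$ is the required weight. Since $f$ is Lipschitz, Corollary 3.1 solves the two-obstacle problem for $f$ on every order interval of $L^2$.

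In general no fixed weight $w_0$ makes $f$ monotone. Indeed, $f$ is unchanged when a constant is added to $x$, so monotonicity would force $\int w_0(f(x)-f(0))=0$ for all $x$. For $g(t)=|t|/3$, adding these identities for $x$ and $-x$ would give $D=0$.

We conclude with two counterexamples. The first shows that Minty's weak limit argument fails for every $\gamma>0$, and that a single linear constraint can destroy solvability.

EXAMPLE 3.2. Let $H=L^2[0,1]$ and $K_0=\{x:|x|\le1\}$. For $0<\kappa<\frac12$ put

$$\psi(t)=t+\kappa(1-t^2),\qquad(Bu)(t)=\int_0^1e^{st}u(s)\,ds,\qquad f(x)=B(\psi\circ x).$$

The operator $B$ is compact, and

$$\langle Bu,u\rangle=\sum_{j\ge0}\frac1{j!}\Big(\int_0^1s^ju(s)\,ds\Big)^2>0\quad\text{for }u\ne0.$$

Since $\psi(x)-\psi(x')=(1-\kappa(x+x'))(x-x')$, the map $f$ is a Lipschitz $P_*$-mapping on $K_0$ with $\gamma=4\kappa/(1-2\kappa)$. This constant can be any positive number. Note that $\psi(\pm1)=\pm1$ and that $\psi$ has exactly one zero $t_0$ in $[-1,1]$, with $t_0<0$.

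Let $x$ solve $VI(K_0,f)$ and put $u=\psi\circ x$. Wherever $Bu\neq0$ we have $u=x=-\operatorname{sign}Bu$. Hence $\langle Bu,u\rangle\le0$, so $u=0$. Thus the constant $t_0$ is the only solution. The Rademacher functions $r_k$ satisfy $\|f(r_k)\|=\|Br_k\|\to0$, but their weak limit $0$ is not a solution.

Now let $h(t)=1/(1+t)$ and $K=\{x\in K_0:\langle h,x\rangle=0\}$. Suppose that $x$ solves $VI(K,f)$. Since $0$ is interior to the range of $\langle h,\cdot\rangle$ on $K_0$, there is a multiplier $\nu\in R$ such that $x$ minimizes $\langle f(x)+\nu h,\cdot\rangle$ on $K_0$.

If $\nu=0$, then $x=t_0$, which is not in $K$. If $\nu\ne0$, then $f(x)+\nu h$ has only finitely many zeros in $[0,1]$, because $f(x)$ extends to an entire function and $h$ has a pole. Hence $x=-\operatorname{sign}(f(x)+\nu h)$ and $\psi\circ x=x$. It follows that

$$0\le\langle Bx,x\rangle=\langle f(x)+\nu h,x\rangle=-\|f(x)+\nu h\|_{L^1}<0.$$

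So $VI(K,f)$ has no solution. Since $K$ is bounded, it has no exceptional family either.

The second counterexample shows that $\gamma$ must be uniform over all pairs. It uses Alspach's map [1] in the reflected form due to Sine [20].

EXAMPLE 3.3. Let $K=\{x\in L^2[0,1]:0\le x\le1\}$. Define $T:K\to K$ by

$$(Tx)(t)=\begin{cases}1-\min\{2x(2t),1\},&t<\frac12,\\ 1-\max\{2x(2t-1)-1,0\},&t\ge\frac12.\end{cases}$$

This map is an $L^1$-isometry and is $\sqrt2$-Lipschitz in $L^2$. Put $f=I-T$.

Suppose that $(x-y)(f(x)-f(y))\le0$. Then $|Tx-Ty|\ge|x-y|$. Equality holds because $T$ is an $L^1$-isometry, and hence the product vanishes. Thus every individual pair satisfies (1) with some finite $\gamma$.

A solution of $VI(K,f)$ would be a fixed point $x$ of $T$. By strict concavity,

$$\int(Tx)(1-Tx)\le\int x(1-x),$$

with equality only if $x$ takes values in $\{0,1\}$. So a fixed point takes only these values, and it satisfies $x=1-x\circ\sigma$, where $\sigma$ is the doubling map. Then $x=x\circ\sigma^2$, and $x$ is constant by ergodicity. The constant must be $\frac12$, a contradiction. Thus $VI(K,f)$ has no solution, although $K$ is a bounded admissible set.

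## 4. Final remarks

For regular $P_*$-mappings on admissible sets, the absence of an exceptional family is an exact criterion for solvability, in any dimension and for any $\gamma$. Examples 3.2 and 3.3 show that neither decomposability nor the uniformity of $\gamma$ can be omitted. Theorem 2.2 needs no continuity, so it also applies to set-valued and unbounded $P_*$ operators whenever they are complete.

One case is not settled here. We do not know whether Theorem 2.1 holds for every continuous $P_*$-mapping when $\mu$ has a nonatomic part and $\gamma>0$. By the proof above, it would be enough to show that $A_f$ is complete. The simplest form of the question is whether $I+f$ is surjective for every continuous $P_*$-mapping $f$ on $L^2[0,1]$.
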